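\documentclass{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\hat}{\widehat}
\title{\textbf{A non-asymptotic minimax analysis of the variance term in PLS prediction bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
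\maketitle

\begin{abstract}
Prediction bounds for Partial Least Squares (PLS) add a variance term to $\kappa$ times the bias of the population PLS fit. We determine how small this term can be, over all estimators, when it depends on the signal only through the population Ritz values (for one component, a Rayleigh quotient). The design is fixed and arbitrary, and the noise is Gaussian with known variance $\tau^2$. For $K$ components and in units of $\tau^2/n$, the answer in expectation is an explicit spectral quantity $V$, up to an additive error $27K\ln(e+V/K)$. A single aggregated estimator attains $V$ for all $K$, all $\kappa$ and all Ritz values, up to a term of order $K$ times the logarithm of the rank. Some designs force such a term. For one component, the factor $2$ in the bound of Castelli, Gannaz and Marteau can thus be lowered to $1$, and its spectral radius term removed, by changing the estimator. No factor below $1$ allows a dimension-free bound.
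\end{abstract}

\section{Introduction}

Consider $n$ responses generated from $p$ covariates by the linear model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim\cN_n(0,\tau^2I_n).
\end{equation}
The design $X\in\RR^{n\times p}$ is deterministic and non-zero, the level $\tau>0$ is known, and $p$ may exceed $n$. An estimator $\hat\beta$ is assessed through its prediction loss $L(\hat\beta)=\frac1n\|X\hat\beta-X\beta\|^2$. Set $\Sigma=X^TX/n$, $\hat\sigma=X^TY/n$ and $\sigma=\Sigma\beta$.

PLS regression with $K$ components performs least squares on the span of $\hat\sigma,\Sigma\hat\sigma,\dots,\Sigma^{K-1}\hat\sigma$ \citep{Helland}. Its natural benchmark is the same algorithm run without noise, whose loss is the bias
\[
B_K(\beta)=\frac1n\inf_{v\in\cG_K}\|X(\beta-v)\|^2,\qquad \cG_K=[\sigma,\Sigma\sigma,\dots,\Sigma^{K-1}\sigma].
\]

Asymptotic properties of PLS in high dimension were studied by \citet{Chun} and \citet{Cook18,Cook19}. In finite samples, \citet[Theorem 3.1]{CGM23} showed that single component PLS, preceded by a test, satisfies with probability at least $1-\delta$
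\begin{equation}\label{eq:CGM}
L(\hat\beta)\le 2B_1(\beta)+C_\delta\frac{\tau^2}{n}\max\left(\frac{\Tr(\Sigma)}{\lambda},\frac{\rho(\Sigma)\Tr(\Sigma)}{\lambda^2}\right),
\qquad \lambda=\frac{\sigma^T\Sigma\sigma}{\sigma^T\sigma}.
\end{equation}
\citet{CGM24} obtained bounds of the same type for $K$ components, again with a factor $2$ on the bias. We know of no lower bound that says which inequalities of this type are possible when the estimator is free.

The present paper has two goals:
\begin{itemize}
\item to find, for each design and each constant $\kappa$ in front of the bias, the smallest function of $\lambda$ that can serve as a variance term in \eqref{eq:CGM}, and to do the same for $K$ components;
\item to reach this function with one estimator that does not know $\lambda$.
\end{itemize}

With $K$ components, the role of $\lambda$ is played by the Ritz values $\theta_1,\dots,\theta_K$. They are the roots of the residual polynomial $R(x)=\prod_j(1-x/\theta_j)$ of noiseless PLS. We prove that the best variance term, in units of $\tau^2/n$, lies between $V-27K\ln(e+V/K)$ and
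\[
V=\min_S\ \sum_{i=1}^r\Big(1-\sqrt{\kappa R(\lambda_i)S(\lambda_i)}\Big)_+^2 .
\]
Here $\lambda_1,\dots,\lambda_r$ are the positive eigenvalues of $\Sigma$, and $S$ ranges over the polynomials of degree at most $K$ such that $S(0)=1$ and $RS\ge0$ at these eigenvalues. The result is therefore exact, including the constant, whenever $V/K\to\infty$.

We then construct one estimator that satisfies, for all $K$, $\kappa$ and $\beta$,
\[
\EE L(\hat\beta)\le \kappa B_K(\beta)+\frac{\tau^2}{n}\big(V+cK\ln(e+r)\big).
\]
For $\kappa=1$ the remainder can be made dimension-free. To illustrate the gain, take $K=\kappa=1$ and $\lambda_i=i^{-2}$, with $r^{-2}\ll\lambda\ll1$. The variance term of \eqref{eq:CGM} has order $\lambda^{-2}$, whereas the optimal one is equivalent to $(8-16\sqrt2/3)\lambda^{-1/2}$.

The closest earlier result is the theorem of \citet{Pinsker}, from which we take the pairing of linear filters with Gaussian priors. It concerns ellipsoids; see \citet{Allard} for an explicit remainder. For larger classes of convex bodies, \citet{DLM} and \citet{JN} show that linear estimators are minimax within constant or logarithmic factors. The signals with given Ritz values form a set of a different kind. It is an unbounded cone defined by $K$ quadratic equations, in general non-convex and with empty interior. The usual step of shrinking a Gaussian prior until it fits inside the parameter set is then unavailable. Our main tool, Lemma~\ref{lem:transport}, moves a Gaussian vector exactly onto such a set, at a cost that depends on $K$ and not on the dimension.

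Section~\ref{s:overview} describes population PLS and defines $V$. Section~\ref{s:minimax} states and discusses the minimax result, and Section~\ref{s:adapt} deals with adaptation. Proofs are in the Appendix.

We write $\|\cdot\|$ for Euclidean norms, $[\,\cdot\,]$ for a linear span, and $x_+=\max(x,0)$. The rank of $X$ is $r$, and the positive eigenvalues of $\Sigma$, counted with multiplicity, are $\rho(\Sigma)=\lambda_1\ge\dots\ge\lambda_r$. The number of components $K$ belongs to $\{1,\dots,p\}$. The letter $c$ denotes absolute constants, which may change from line to line.

\section{A short overview of population PLS}\label{s:overview}

\subsection{Residual polynomials}

We use the description of PLS by orthogonal polynomials; see \citet{BGL}. Let $\cP_K$ be the set of real polynomials $P$ of degree at most $K$ with $P(0)=1$. Then
\begin{equation}\label{eq:bias}
B_K(\beta)=\min_{P\in\cP_K}\frac1n\|XP(\Sigma)\beta\|^2 .
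\end{equation}
For $R\in\cP_K$, let $\cC(R)$ be the cone of vectors $\beta$ for which $R$ attains this minimum. By the normal equations,
\[
\cC(R)=\big\{\beta\in\RR^p:\ \sigma^T\Sigma^{j}R(\Sigma)\sigma=0,\ j=0,\dots,K-1\big\}.
\]
If $\dim\cG_K=K$, the minimiser is unique and we denote it by $R_\beta$. Its roots $0<\theta_1<\dots<\theta_K$ are the Ritz values. For $K=1$ and $\sigma\neq0$, we have $R_\beta(x)=1-x/\lambda$ with $\lambda$ as in \eqref{eq:CGM}. Thus \eqref{eq:CGM} is a uniform bound on $L(\hat\beta)-2B_1(\beta)$ over each of these cones.

\subsection{A spectral quantity}

Call $S\in\cP_K$ \emph{admissible} for $R$ if $R(\lambda_i)S(\lambda_i)\ge0$ for all $i\le r$. The polynomial $R$ itself is admissible. For $\kappa>0$, define
\begin{equation}\label{eq:V}
V_\kappa(R)=\min_{S\text{ admissible}}\ \sum_{i=1}^r\Big(1-\sqrt{\kappa R(\lambda_i)S(\lambda_i)}\Big)_+^2 .
\end{equation}
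This is a convex problem in $K$ variables, and Lemma~\ref{lem:dual} shows that the minimum is attained.

The admissible polynomials usually have a simple form. Say that $R$ is \emph{interlacing} if it has roots $0<\theta_1<\dots<\theta_K$ and each of the intervals $(0,\theta_1),(\theta_1,\theta_2),\dots,(\theta_K,\infty)$ contains an eigenvalue. In that case, let $\theta_j^-$ and $\theta_j^+$ be the nearest eigenvalues strictly below and strictly above $\theta_j$.

\begin{proposition}\label{prop:roots}
If $\beta\in\cC(R)$ and $B_K(\beta)>0$, then $R$ is interlacing. If $R$ is interlacing, the admissible polynomials are exactly
\[
S(x)=\prod_{j=1}^K(1-x/\theta_j'),\qquad \theta_j'\in[\theta_j^-,\theta_j^+].
\]
\end{proposition}

The minimisation in \eqref{eq:V} then amounts to moving a copy of each Ritz value between its neighbouring eigenvalues.

\section{Theoretical results with given Ritz values}\label{s:minimax}

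\subsection{Non-asymptotic control of the minimax variance term}

In the following statement, estimators are arbitrary measurable functions of $Y$. They may depend on $X$, $\tau$, $K$, $\kappa$ and $R$.

\begin{theorem}\label{th:main}
In model \eqref{eq:model}, let $\kappa>0$ and $R\in\cP_K$. Put $V=V_\kappa(R)$ and $\Delta=27K\ln(e+V/K)$. Then
\begin{equation}\label{eq:main}
\frac{\tau^2}{n}(V-\Delta)\ \le\ \inf_{\hat\beta}\sup_{\beta\in\cC(R)}\Big\{\EE L(\hat\beta)-\kappa B_K(\beta)\Big\}\ \le\ \frac{\tau^2}{n}V .
\end{equation}
Moreover, for every estimator $\hat\beta$ and every $\alpha\in(0,1)$, there is $\beta\in\cC(R)$ such that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:mainprob}
L(\hat\beta)\ge\kappa B_K(\beta)+\frac{\tau^2}{n}\left(V-3\sqrt{V/\alpha}-2\Delta/\alpha\right).
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{s:proofmain}. The upper bound is attained by multiplying the $i$-th principal coordinate of $Y$ by $(1-\sqrt{\kappa R(\lambda_i)S(\lambda_i)})_+$, with $S$ optimal. The substance of the theorem is the lower bound. By \eqref{eq:mainprob}, replacing the expectation by any fixed confidence level does not reduce the leading term when $V/K\to\infty$.

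\subsection{Discussion}\label{s:discussion}

Take $K=1$ and write $V_\kappa(\lambda)$ for $V_\kappa(1-x/\lambda)$. There are three regimes, according to the constant in front of the bias.

\begin{corollary}\label{cor:three}
Assume $\lambda_r<\lambda<\lambda_1$. Then
\begin{align*}
&V_\kappa(\lambda)\le\#\{i:\ |\lambda_i-\lambda|<\lambda/\sqrt\kappa\} &&\text{if }\kappa>1,\\
&\frac14\sum_{\lambda_i\le\lambda}\frac{\lambda_i^2}{\lambda^2}\le V_1(\lambda)\le\sum_{\lambda_i<2\lambda}\min\Big(1,\frac{\lambda_i^2}{\lambda^2}\Big) &&\text{if }\kappa=1,\\
&V_\kappa(\lambda)\ge(1-\sqrt\kappa)^2\,\#\{i\le r:\ \lambda_i\le\lambda\} &&\text{if }\kappa<1.
\end{align*}
\end{corollary}

With the constant $\kappa=2$ of \eqref{eq:CGM}, only eigenvalues comparable to $\lambda$ contribute. With $\kappa=1$, the small eigenvalues contribute through their squares. With $\kappa<1$, each of them contributes a fixed amount, however small it is. For instance, let $\lambda=1$, and let the spectrum consist of the eigenvalue $2$ and of $m\ge2$ eigenvalues equal to $1/m$. Then $\rho(\Sigma)$ and $\Tr(\Sigma)$ do not depend on $m$, while $V_\kappa(\lambda)\to\infty$ for $\kappa<1$. By \eqref{eq:mainprob}, no estimator can satisfy \eqref{eq:CGM} on all designs with a factor below $1$ in place of $2$, whatever function of $(\rho(\Sigma),\Tr(\Sigma),\lambda,\delta)$ multiplies $\tau^2/n$.

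Two examples show the role of $S$. Suppose first that $\lambda=1$ and that the spectrum consists of $1/2$ and of $m$ copies of $3/2$. For $\kappa=1$, the choice $S=R$ gives $(m+1)/4$ in \eqref{eq:V}, whereas $S(x)=1-2x$ gives $1$. Thus, when $\lambda$ lies in a spectral gap, the minimisation can change the order of magnitude.

Suppose next that $\lambda_i=i^{-2}$, with $\lambda\to0$ and $r\sqrt\lambda\to\infty$. By Proposition~\ref{prop:roots}, the root of $S$ is $\lambda(1+o(1))$. For $\kappa=1$, the terms of \eqref{eq:V} are bounded by $\min(1,ct^{-4})$ at $t=i\sqrt\lambda$. Dominated convergence of the Riemann sums gives
\[
\sqrt\lambda\;V_1(\lambda)\longrightarrow\int_0^\infty\big(1-|1-t^{-2}|\big)_+^2\,dt=8-\frac{16\sqrt2}{3}\approx0.458 .
\]
In contrast, the maximum in \eqref{eq:CGM} is equivalent to $\pi^2/(6\lambda^2)$.

A finer analysis of single component PLS could not close this gap. Let $\beta$ be $t$ times the $j$-th eigenvector of $\Sigma$, so that $B_1(\beta)=0$ and $\lambda=\lambda_j$. Every estimator with values in $[\hat\sigma]$, with or without a preliminary test, satisfies
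\begin{equation}\label{eq:PLSlower}
\liminf_{t\to\infty}\EE L(\hat\beta)\ge\frac{\tau^2}{n}\Big(\frac{\Tr(\Sigma^2)}{\lambda^2}-1\Big);
\end{equation}
see Appendix~\ref{s:proofdisc}. In the last example, this has the same order as the variance term of \eqref{eq:CGM}.

\section{Adaptive estimation}\label{s:adapt}

\subsection{Statistical performance of an aggregated estimator}

The filter behind Theorem~\ref{th:main} depends on $R$, which is unknown in practice. We remove this dependence by applying the aggregation procedure of \citet{Bellec} to a finite family of filters. When $\dim\cG_K=K$, let
\[
k_\beta=\#\{i:\ \lambda_i\ge\theta_1\}
\]
be the number of eigenvalues that are at least the smallest Ritz value.

\begin{theorem}\label{th:adapt}
In model \eqref{eq:model}, there is an estimator $\hat\beta_A$, depending only on $(X,Y,\tau)$, with the following property. For all $K$, $\kappa>0$, $R\in\cP_K$ and $\beta\in\cC(R)$, with $V=V_\kappa(R)$ and $d=r$,
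\begin{equation}\label{eq:adaptE}
\EE L(\hat\beta_A)\le\kappa B_K(\beta)+\frac{\tau^2}{n}\big(V+cK\ln(e+d)\big).
\end{equation}
For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:adaptP}
L(\hat\beta_A)\le\kappa B_K(\beta)+\frac{\tau^2}{n}\Big(V+c\sqrt{V\ln(3/\delta)}+c\ln(3/\delta)+cK\ln(e+d)\Big).
\end{equation}
If $\kappa=1$ and $\dim\cG_K=K$, both bounds also hold with $d=k_\beta+V$.
\end{theorem}

The proof is in Appendix~\ref{s:proofadapt}. No condition on the signal-to-noise ratio or on the conditioning of the Krylov vectors is needed. Bounding $V$ from above gives a statement that is easier to compare with earlier work.

\begin{corollary}\label{cor:trace}
Assume $\dim\cG_K=K$, and set $\Lambda_1=\sum_j\theta_j^{-1}$ and $T=\sum_i\min(1,\Lambda_1\lambda_i)^2$. Then
\[
\EE L(\hat\beta_A)\le B_K(\beta)+\frac{\tau^2}{n}\big(T+cK\ln(e+T)\big),
\]
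and \eqref{eq:adaptP} holds with $\kappa=1$ and with $T$ in place of both $V$ and $d$. Furthermore,
$T\le\min\big(\Lambda_1\Tr(\Sigma),\Lambda_1^2\Tr(\Sigma^2)\big)$.
\end{corollary}

For $K=1$, we have $T\le\Tr(\Sigma)/\lambda$. Hence $\hat\beta_A$ satisfies \eqref{eq:CGM} with the factor $1$ on the bias and without the term involving $\rho(\Sigma)$. For general $K$, write $R_\beta(x)=1-\sum_j\Lambda_jx^j$. The variance terms of \citet[Theorems 3.1 and 4.1]{CGM24} contain $\|\Lambda\|^2\sum_{j\le K}\Tr(\Sigma^{2j})$ or a larger quantity, multiplied by condition numbers. The quantity $T$ is at most the first summand, and no condition number appears.

\subsection{The price of adaptation}

The logarithm in Theorem~\ref{th:main} involves only $V/K$, whereas the one in Theorem~\ref{th:adapt} also involves $k_\beta$. This dependence cannot be removed.

\begin{proposition}\label{prop:price}
Assume $\lambda_i=4^{-i}$ for $i\le r$, and let $k$ be an integer with $16K\le k\le r$. For every estimator $\hat\beta$, there is $\beta$ with $\dim\cG_K=K$, $B_K(\beta)=0$, $k_\beta\le k$ and $V_1(R_\beta)\le K+1$, such that
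\[
\EE L(\hat\beta)\ge\frac{\tau^2}{n}\,\frac K8\ln\lfloor k/K\rfloor .
\]
\end{proposition}

On this design, the remainder in \eqref{eq:adaptE} has the optimal order over these signals as soon as $k\ge16K^2$. For $K=1$, they satisfy $k_\beta=1+\log_4(\rho(\Sigma)/\lambda)$. The ratio $\rho(\Sigma)/\lambda$, which enters \eqref{eq:CGM} polynomially, then costs only an iterated logarithm.

\section{Conclusion}

For every fixed design and known Gaussian noise, we have identified the best variance term that depends on the signal through its Ritz values, up to an additive error of order $K$ times a logarithm. For one component, the smallest constant on the bias that allows a dimension-free bound is $1$.

The optimal bounds are attained by spectral filters and their aggregate, and in general not by PLS itself. Our bound on the number of aggregated filters is exponential in the largest $K$ considered, so we make no claim of computational efficiency. We do not know whether the logarithm in $\Delta$ is necessary. The sparse setting of \citet{CGM23} is not treated here.

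\appendix

\section{Technical results}\label{s:technical}

\subsection{Reduction to a sequence model}

Let $u_1,\dots,u_r$ be orthonormal eigenvectors of $XX^T/n$ for $\lambda_1,\dots,\lambda_r$. Put $y_i=u_i^TY/\tau$, $f_i=u_i^TX\beta/\tau$ and $\hat f_i=u_i^TX\hat\beta/\tau$. Every $f\in\RR^r$ arises from some $\beta$, and
\[
y=f+\xi,\quad \xi\sim\cN_r(0,I_r),\qquad L(\hat\beta)=\frac{\tau^2}{n}\|\hat f-f\|^2 .
\]
The part of $Y$ orthogonal to the $u_i$ is independent of $y$, and its law does not depend on $\beta$. By \eqref{eq:bias},
\[
B_K(\beta)=\frac{\tau^2}{n}\,b(f),\qquad b(f)=\min_{P\in\cP_K}\sum_iP(\lambda_i)^2f_i^2 .
\]
Also, $\dim\cG_K=K$ if and only if the set $\{\lambda_i:f_i\ne0\}$ has at least $K$ elements. Below, products of vectors such as $wy$ are taken coordinatewise.

Given $R$, define the space
\[
\cH=\big\{(R(\lambda_i)P(\lambda_i))_{i\le r}:\ \deg P\le K,\ P(0)=0\big\},\qquad \dim\cH\le K .
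\]
The condition $\beta\in\cC(R)$ reads $\sum_ih_if_i^2=0$ for all $h\in\cH$. We also write it $f\in\cC(R)$. If $S\in\cP_K$ and $q_i=\kappa R(\lambda_i)S(\lambda_i)$, then $S-R$ vanishes at $0$, and therefore
\begin{equation}\label{eq:identity}
\sum_iq_if_i^2=\kappa\, b(f)\qquad\text{for all }f\in\cC(R).
\end{equation}

\begin{rem}
It is harmless that $\cC(R)$ contains signals with $\dim\cG_K<K$. Suppose that $f^*\in\cC(R)$ has $\dim\cG_K=K$. Any $f\in\cC(R)$ is the limit, as $t\downarrow0$, of vectors $(\pm(f_i^2+tf_i^{*2})^{1/2})_i$. These lie in $\cC(R)$ and have $\dim\cG_K=K$. By Fatou's lemma and the continuity of the Gaussian density, a uniform upper bound on $L-\kappa B_K$ over such vectors, in expectation or in probability, extends to all of $\cC(R)$.
\end{rem}

\subsection{Proof of Proposition~\ref{prop:roots}}

Let $f\in\cC(R)$ with $b(f)>0$. The set of eigenvalues $\lambda_i$ with $f_iR(\lambda_i)\ne0$ is non-empty. Suppose that $R$ changes sign fewer than $K$ times along this set. Then some polynomial $P$ of degree at most $K-1$ satisfies $RP>0$ on it. This contradicts $\sum_i\lambda_iP(\lambda_i)R(\lambda_i)f_i^2=0$. Hence $R$ strictly alternates in sign at $K+1$ positive eigenvalues, which means that it is interlacing.

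Now let $R$ be interlacing and $S$ admissible. Choose eigenvalues $x_0<\dots<x_K$, one in each of the $K+1$ intervals. For $t\in(0,1]$, the polynomial $(1-t)S+tR\in\cP_K$ strictly alternates at these points, so it has one root in each $(x_{j-1},x_j)$. Letting $t\to0$ gives $S(x)=\prod_j(1-x/\theta_j')$, with ordered roots $\theta'_j\in[x_{j-1},x_j]$. For a given $j$, we may choose $x_{j-1}=\theta_j^-$ and $x_j=\theta_j^+$. Conversely, if $\theta_j'\in[\theta_j^-,\theta_j^+]$, then $(1-x/\theta_j)(1-x/\theta_j')\ge0$ at every eigenvalue. \qed

\subsection{The optimal filter}

Let $I_0=\{i:R(\lambda_i)=0\}$. All vectors of $\cH$ vanish on $I_0$.

\begin{lemma}\label{lem:dual}
There are a minimiser $S$ in \eqref{eq:V} and numbers $v_i\ge0$, $i\notin I_0$, with the following properties. Put $q_i=\kappa R(\lambda_i)S(\lambda_i)$ and $w_i=(1-\sqrt{q_i})_+$, so that $V_\kappa(R)=\sum_iw_i^2$. Then
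\begin{enumerate}
\item[(i)] $\sum_{i\notin I_0}h_iv_i=0$ for all $h\in\cH$;
\item[(ii)] for $i\notin I_0$, we have $w_i=v_i/(1+v_i)$, and $q_i=(1-w_i)^2$ if $v_i>0$;
\item[(iii)] for $i\in I_0$, we have $q_i=0$ and $w_i=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Maximise
\[
F(v)=\sum_{i\notin I_0}\Big(\frac{v_i}{1+v_i}-\kappa R(\lambda_i)^2v_i\Big)
\]
over the non-negative vectors satisfying (i). A maximiser $v$ exists, since $0$ is feasible and $F\to-\infty$ at infinity. The constraints are linear, so the Karush--Kuhn--Tucker conditions hold. They provide $h\in\cH$ such that $q_i:=\kappa R(\lambda_i)^2+h_i$ satisfies
\[
q_i\ge(1+v_i)^{-2}\quad\text{for }i\notin I_0,\qquad\text{with equality if }v_i>0 .
\]
This vector $q$ vanishes on $I_0$ and comes from an admissible $S$. Items (ii) and (iii) follow.

It remains to check that $S$ is optimal. For $s\ge0$, we have $(1-\sqrt s)_+^2=\sup_{t\ge0}\{t/(1+t)-st\}$. If $q'$ comes from another admissible polynomial, then (i) gives
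\[
\sum_i\big(1-\sqrt{q'_i}\big)_+^2\ge|I_0|+\sum_{i\notin I_0}\Big(\frac{v_i}{1+v_i}-q_i'v_i\Big)=|I_0|+F(v).
\]
Equality holds for $q'=q$.
\end{proof}

\subsection{Moving a Gaussian vector onto an intersection of quadrics}

\begin{lemma}\label{lem:transport}
Let $g\sim\cN_m(0,I_m)$, and let $\cE\subset\RR^m$ be a subspace of dimension at most $K$. There are measurable functions $g^\eta$ of $g$, indexed by $\eta\in[0,1]$, such that $g^1=g$ and
\begin{enumerate}
\item[(i)] almost surely, $\sum_ih_i\big((g_i^0)^2-1\big)=0$ for all $h\in\cE$;
\item[(ii)] for $\eta>0$, the law of $g^\eta$ is at most $\eta^{-K}$ times the law of $g$;
\item[(iii)] $\EE\|g^\eta-g^0\|^2\le2\eta K$.
\end{enumerate}
\end{lemma}

The idea is that, in the variables $\ln g_i^2$, the Gaussian law is log-concave, and the set defined by (i) consists of its modes along the translates of $\cE$. The map $g^2\mapsto(g^0)^2$ is an information projection, as in \citet{Csiszar}. Inequality \eqref{eq:gap} below is a known property of log-concave densities \citep{BM}, whose short proof we include.

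\begin{proof}
If $\cE=\{0\}$, take $g^\eta=g$. Otherwise, let $s=\dim\cE$. The vector $t=(\ln g_i^2)_i$ is independent of the signs of $g$. Its density is proportional to $e^{-U(t)}$, where
\[
U(t)=\frac12\sum_i(e^{t_i}-t_i).
\]
The function $U$ is strictly convex and coercive. Let $t^0$ be its unique minimiser on the fibre $t+\cE$, which depends continuously on $t$. Set
\[
t^\eta=t^0+\eta(t-t^0),\qquad g_i^\eta=\mathrm{sgn}(g_i)\,e^{t_i^\eta/2}.
\]
The first-order condition $\nabla U(t^0)\perp\cE$ is exactly (i).

Condition on the fibre, and put $\Psi=U-U(t^0)\ge0$ on it. The conditional density of $t$ is proportional to $e^{-\Psi}$. The map $t\mapsto t^\eta$ is a homothety of the fibre with Jacobian $\eta^s$, and convexity gives
\begin{equation}\label{eq:convex}
\Psi(t^\eta)\le\eta\Psi(t)\le\Psi(t).
\end{equation}
At the point $t^\eta$, the ratio of the image density to the original one is therefore $\eta^{-s}e^{\Psi(t^\eta)-\Psi(t)}\le\eta^{-K}$. The fibre and the signs are unchanged, so (ii) follows.

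For $\eta\in(0,1)$, the same change of variables gives
\[
\int e^{-\Psi(t)}dt=\eta^s\int e^{-\Psi(t^\eta)}dt\ge\eta^s\int e^{-\eta\Psi(t)}dt ,
\]
where the integrals are over the fibre. Thus $\EE e^{(1-\eta)\Psi(t)}\le\eta^{-s}$. Applying Jensen's inequality and letting $\eta\to1$, we obtain
\begin{equation}\label{eq:gap}
\EE\Psi(t)\le s\le K .
\end{equation}

Finally, let $h=t^\eta-t^0\in\cE$ and $z_i=e^{t_i^0}$. By (i), $\sum_ih_i=\sum_iz_ih_i$. Hence
\[
2\Psi(t^\eta)=\sum_iz_i\big(e^{h_i}-1-h_i\big)\ge\sum_iz_i\big(e^{h_i/2}-1\big)^2=\|g^\eta-g^0\|^2 .
\]
The inequality holds because $e^x-1-x-(e^{x/2}-1)^2=2(e^{x/2}-1-x/2)\ge0$. Together with \eqref{eq:convex} and \eqref{eq:gap}, this proves (iii).
\end{proof}

\section{Proof of the results of Section~\ref{s:minimax}}\label{s:proofmain}

Let $q$, $w$ and $v$ be given by Lemma~\ref{lem:dual}. Since $(1-w_i)^2\le q_i$, identity \eqref{eq:identity} gives, for $f\in\cC(R)$,
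\[
\EE\|wy-f\|^2=\sum_i(1-w_i)^2f_i^2+\sum_iw_i^2\le\kappa\,b(f)+V .
\]
This is the upper bound in \eqref{eq:main}. For the lower bounds, we build a prior on $\cC(R)$, compare an arbitrary estimator with a linear one, and bound the gain of the former.

\subsection{A prior supported by the cone}

Put $M=e+V/K$, so that $\ln M\ge1$ and $V/M\le K$. Extend $v$ by setting $v_i=M$ on $I_0$. We still have $v\perp\cH$.

We cap the variances at $M$ and move the excess to at most $K$ coordinates. Let $\bar v_i=\min(v_i,M)$ and $I_1=\{i:v_i>M\}$. Minimise $\sum_iq_ia_i$ over the vectors $a\ge0$ supported by $I_1$ such that $a-(v-\bar v)\perp\cH$. This linear program has the feasible point $v-\bar v$, a non-negative objective, and at most $K$ independent equality constraints. It therefore has an optimal solution $a$ whose support $D$ has at most $K$ elements. By Lemma~\ref{lem:dual}(ii), $q_iv_i=w_i^2/v_i$ on $I_1$. Consequently,
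\begin{equation}\label{eq:D}
\sum_{i\in D}q_i(M+a_i)\le\sum_{i\in I_1}q_iv_i\le\frac VM\le K .
\end{equation}

Let $N=\{i\notin D:\bar v_i>0\}$. Apply Lemma~\ref{lem:transport} in $\RR^N$, with $\cE=\{(h_i\bar v_i)_{i\in N}:h\in\cH\}$ and $g$ independent of the noise. Define the random signal
\[
f_i=\sqrt{\bar v_i}\,g_i^0\quad(i\in N),\qquad f_i=\sqrt{M+a_i}\quad(i\in D),\qquad f_i=0\quad\text{otherwise}.
\]
For $h\in\cH$, item (i) of that lemma gives
\[
\sum_ih_if_i^2=\sum_ih_i(\bar v_i+a_i)=\sum_ih_iv_i=0 .
\]
Thus $f\in\cC(R)$ almost surely. Until the end of the proof of Theorem~\ref{th:main}, expectations include this prior.

\subsection{Comparison with a linear estimator}

For $i\in N$, put $\bar w_i=\bar v_i/(1+\bar v_i)$. Lemma~\ref{lem:dual} gives
\[
\frac{M}{1+M}\,w_i\le\bar w_i\le w_i,\qquad (1-\bar w_i)^2\ge q_i\qquad(i\in N).
\]
Since $w$ vanishes outside $N\cup D$ and $|D|\le K$,
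\begin{equation}\label{eq:Vbar}
V\ \ge\ \sum_{i\in N}\bar w_i^2\ \ge\ (1-2/M)V-K\ \ge\ V-3K .
\end{equation}

Let $\hat f$ be any estimator, and let the subscript $N$ denote restriction to $N$. Write $\hat f_N=\bar wy_N+s\nu$, where $s=\|\hat f_N-\bar wy_N\|$ and $\nu$ is a unit vector (take $\nu=0$ if $s=0$). Both are functions of the data. With $Z=\langle\nu,f_N-\bar wy_N\rangle$,
\[
\|\hat f-f\|^2\ge\|\bar wy_N-f_N\|^2+s^2-2sZ\ge\|\bar wy_N-f_N\|^2-Z^2 .
\]
Expand the last squared norm, and use \eqref{eq:identity}, \eqref{eq:D} and \eqref{eq:Vbar}. We obtain, almost surely,
\begin{equation}\label{eq:key}
\|\hat f-f\|^2-\kappa\,b(f)\ \ge\ V-4K+A-Z^2,
\end{equation}
where
\[
A=\sum_{i\in N}\bar w_i^2(\xi_i^2-1)-2\sum_{i\in N}\bar w_i(1-\bar w_i)f_i\xi_i .
\]
The two sums are centred and uncorrelated. We have $\bar w_i^2(1-\bar w_i)^2\bar v_i=\bar w_i^3(1-\bar w_i)\le\bar w_i^2/4$. Also, $\EE\|g-g^0\|^2\le2K$ by Lemma~\ref{lem:transport}(iii). Therefore
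\begin{equation}\label{eq:A}
\EE A=0,\qquad \EE A^2\le2V+\sum_{i\in N}\bar w_i^2\,\EE(g_i^0)^2\le4V+4K .
\end{equation}

\subsection{Control of $Z$}

Take $\eta=1/M$ and $f'_i=\sqrt{\bar v_i}\,g_i^\eta$ for $i\in N$. Since $\bar v_i\le M$, Lemma~\ref{lem:transport}(iii) gives
\begin{equation}\label{eq:close}
\EE\|f'-f_N\|^2\le2K .
\end{equation}
Let $\omega$ collect the observations other than $y_N$, including the part of $Y$ orthogonal to the $u_i$. As $f$ is deterministic outside $N$, the variable $\omega$ is independent of $(g,\xi_N)$. Consider the function of $(g,y_N,\omega)$ given by
\[
Z'=\langle\nu(y_N,\omega),\,f'-\bar wy_N\rangle .
\]
Let $P$ be the law of $(g,y_N,\omega)$. Let $Q$ be the law obtained when $y_N=f'+\xi_N$ instead of $f_N+\xi_N$. By \eqref{eq:close}, the Kullback--Leibler divergence satisfies $\KL(P\|Q)=\frac12\EE\|f'-f_N\|^2\le K$.

Suppose for a moment that $f'$ has the law $\cN(0,\mathrm{diag}(\bar v_N))$ and that $y_N=f'+\xi_N$. Then $f'-\bar wy_N$ is independent of $(y_N,\omega)$, with law $\cN(0,\mathrm{diag}(\bar w))$. Given $(y_N,\omega)$, the variable $Z'$ is then centred Gaussian with variance at most $1$, so $e^{Z'^2/4}$ has mean at most $\sqrt2$. By Lemma~\ref{lem:transport}(ii), the actual law of $f'$ is at most $M^K$ times this Gaussian law. Hence
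\[
\EE_Q\,e^{Z'^2/4}\le\sqrt2\,M^K .
\]
The entropy inequality $\EE_P\phi\le\KL(P\|Q)+\ln\EE_Qe^\phi$ now gives $\EE_PZ'^2\le4K+4K\ln M+2\ln2$. Since $|Z-Z'|\le\|f'-f_N\|$, we conclude that
\begin{equation}\label{eq:Z}
\EE Z^2\le2\,\EE_PZ'^2+4K\le8K\ln M+15K\le23K\ln M .
\end{equation}

\subsection{End of the proof of Theorem~\ref{th:main}}

Take expectations in \eqref{eq:key}. By \eqref{eq:A} and \eqref{eq:Z}, the left-hand side has mean at least $V-27K\ln M=V-\Delta$. The prior is supported by $\cC(R)$, so the lower bound in \eqref{eq:main} follows.

By the inequalities of Chebyshev and Markov, with probability at least $1-\alpha$ we have both
\[
A\ge-\sqrt{8(V+K)/\alpha}\qquad\text{and}\qquad Z^2\le46K\ln(M)/\alpha .
\]
On this event, the right-hand side of \eqref{eq:key} is at least $V-3\sqrt{V/\alpha}-53K\ln(M)/\alpha$, and $53K\ln M\le2\Delta$. The probability of \eqref{eq:mainprob} is thus at least $1-\alpha$ on average over the prior, and hence for at least one $\beta\in\cC(R)$. \qed

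\subsection{Proof of Corollary~\ref{cor:three} and of \eqref{eq:PLSlower}}\label{s:proofdisc}

The choice $S=R$ gives $V_\kappa(\lambda)\le\sum_i(1-\sqrt\kappa\,|1-\lambda_i/\lambda|)_+^2$, which implies both upper bounds. By Proposition~\ref{prop:roots}, every admissible $S$ has a positive root, so $S\le1$ on $[0,\infty)$. Hence
\[
V_\kappa(\lambda)\ge\sum_{\lambda_i\le\lambda}\Big(1-\sqrt{\kappa(1-\lambda_i/\lambda)}\Big)_+^2 .
\]
Both lower bounds follow, using $1-\sqrt{1-x}\ge x/2$ when $\kappa=1$.

For \eqref{eq:PLSlower}, only $f_j$ is non-zero, and $\hat f$ is a multiple of $(\lambda_iy_i)_i$. With $G=\sum_{i\ne j}\lambda_i^2\xi_i^2$, the squared distance from $f$ to this line is $f_j^2G/(\lambda^2y_j^2+G)$. It converges almost surely to $G/\lambda^2$ as $|f_j|\to\infty$, and Fatou's lemma concludes. \qed

\section{Technical results: the adaptive case}

\subsection{A finite family of filters}

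For an integer $\ell\ge4$, put $m=\min(r,\ell^3)$. Let $\cW_{K,\ell}$ be the set of vectors $w'\in[0,1]^r$ built as follows.
\begin{itemize}
\item For $i\le m$, $w_i'=m^{-1}\big\lceil m(1-\sqrt{q(\lambda_i)})_+\big\rceil$, where $q$ is any polynomial of degree at most $2K$ that is non-negative at $\lambda_1,\dots,\lambda_m$.
\item If $m<r$, then for $i>m$, $w_i'=\min(1,\zeta\lambda_i)$, where $\zeta\ge0$ and $\zeta^2\sum_{i>m}\lambda_i^2\in\{0,1,\dots,3\ell\}$.
\end{itemize}
The first $m$ coordinates are determined by which of the $m^2$ inequalities $q(\lambda_i)<(1-j/m)^2$, $i\le m$, $0\le j<m$, are satisfied. These define open half-spaces in the space $\RR^{2K+1}$ of coefficients of $q$. The classical count of the cells of a hyperplane arrangement bounds the number of patterns by $\sum_{j\le2K+1}\binom{m^2}{j}\le(m^2+1)^{2K+1}$. Thus
\begin{equation}\label{eq:card}
\ln|\cW_{K,\ell}|\le cK\ln\ell .
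\end{equation}

\subsection{Approximation of the optimal filter}

\begin{lemma}\label{lem:approx}
Let $K$, $\kappa$, $R$, $\beta$, $V$ and $d$ be as in either case of Theorem~\ref{th:adapt}, and let $\ell=\lceil d\rceil+4$. Then $V+4\le\ell\le2r+4$, and some $w'\in\cW_{K,\ell}$ satisfies
\[
\sum_i(1-w_i')^2f_i^2\le\kappa\,b(f),\qquad\sum_iw_i'^2\le V+12 .
\]
\end{lemma}

\begin{proof}
The bounds on $\ell$ follow from $V\le r$ and $k_\beta\le r$. Let $S$ and $w$ be as in Lemma~\ref{lem:dual}. By \eqref{eq:identity}, the first inequality holds as soon as $w'_i\ge w_i$ whenever $f_i\ne0$. For $i\le m$, use $q=\kappa RS$. This rounds each $w_i$ upwards by at most $1/m$, and increases $\sum_{i\le m}w_i^2$ by at most $2$. If $m=r$, in particular if $d=r$, we are done.

Assume now that $\kappa=1$, $R=R_\beta$, $d=k_\beta+V$ and $m=\ell^3<r$. If $b(f)=0$, then $f_i\ne0$ only when $\lambda_i$ is a root of $R$. Hence $f_i=0$ for $i>k_\beta$, and we take $\zeta=0$.

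If $b(f)>0$, Proposition~\ref{prop:roots} gives $R(x)S(x)=\prod_{j=1}^{2K}(1-x/z_j)$, where $z_j\ge\lambda_i$ for all $j$ and all $i>k_\beta$. The sequence $(w_i)_{i>k_\beta}$ is therefore non-increasing. For $i>m$, this yields $w_i^2\le V/(\ell^3-k_\beta)\le\ell^{-2}$. With $a=\frac12\sum_jz_j^{-1}$, we also have
\[
1-2a\lambda_i\le(1-w_i)^2\le e^{-2a\lambda_i},
\qquad\text{and so}\qquad
w_i\Big(1-\frac{w_i}2\Big)\le a\lambda_i\le\frac{w_i}{1-w_i}.
\]
Set $\zeta_0=a/(1-1/\ell)$. Then $w_i\le\zeta_0\lambda_i\le(1-1/\ell)^{-2}w_i$ for $i>m$. Since $(1-1/\ell)^{-4}\le1+9/\ell$ for $\ell\ge4$, and $V\le\ell-4$,
\[
\zeta_0^2\sum_{i>m}\lambda_i^2\le\sum_{i>m}w_i^2+9\le3\ell .
\]
Choose $\zeta\ge\zeta_0$ by rounding the left-hand side up to an integer. Then $w_i'\ge w_i$ for $i>m$, and the sum of the squares of these coordinates increases by at most $10$.
\end{proof}

\section{Proof of the results of Section~\ref{s:adapt}}\label{s:proofadapt}

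\subsection{Proof of Theorem~\ref{th:adapt}}

We use the following special case of \citet[Theorem 5.1]{Bellec}. Let $y\sim\cN_r(f,I_r)$. Let $(w^{(j)})_j$ be a finite family of at least two vectors of $[0,1]^r$, and let $(\pi_j)_j$ be a probability vector. There is an estimator $\hat f$ such that, for every $f$ and $x>0$, the quantity
\[
\|\hat f-f\|^2-\min_j\Big\{\|w^{(j)}y-f\|^2+60\ln(1/\pi_j)\Big\}
\]
has non-positive mean, and is at most $30x$ with probability at least $1-e^{-x}$.

Apply this result to the filters $\min(1,(1+\gamma)w')$, indexed by
\[
1\le K\le p,\qquad 4\le\ell\le2r+4,\qquad w'\in\cW_{K,\ell},\qquad\gamma\in\{0,1/\ell,2/\ell,\dots,1\}.
\]
Give such an index a weight proportional to $2^{-K}\ell^{-2}(\ell+1)^{-1}|\cW_{K,\ell}|^{-1}$. These numbers sum to at most $1$, so \eqref{eq:card} gives $\ln(1/\pi_j)\le cK\ln\ell$. Define $\hat\beta_A$ as the minimum norm solution of $X\hat\beta_A=\tau\sum_i\hat f_iu_i$. Taking $\gamma=0$ and $(\ell,w')$ from Lemma~\ref{lem:approx} proves \eqref{eq:adaptE}.

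For \eqref{eq:adaptP}, let $x=\ln(3/\delta)$ and $W=V+12\le3\ell$. Let $\gamma$ be the smallest multiple of $1/\ell$ that is at least $\min(1,\sqrt{x/W})$, and let $w''=\min(1,(1+\gamma)w')$. We claim that
\begin{equation}\label{eq:inflate}
(1-w_i'')^2+\gamma\,w_i''^2(1-w_i'')^2\le(1-w_i')^2 .
\end{equation}
This is clear if $w''_i=1$. Otherwise, it follows by squaring $1-w_i'=1-w_i''+\gamma w_i'$ and using $2w_i'\ge w_i''$.

Put $s^2=\sum_iw_i''^2(1-w_i'')^2f_i^2$, and note that $\sum_iw_i''^2\le(1+3\gamma)W\le4W$. By the Gaussian tail bound and \citet[Lemma 1]{LM} respectively, each of the following inequalities holds with probability at least $1-e^{-x}$:
\begin{align*}
-2\sum_iw_i''(1-w_i'')f_i\xi_i&\le2s\sqrt{2x}\le\gamma s^2+2x/\gamma,\\
\sum_iw_i''^2\xi_i^2&\le\sum_iw_i''^2+2\Big(x\sum_iw_i''^4\Big)^{1/2}+2x\le(1+3\gamma)W+4\sqrt{Wx}+2x .
\end{align*}
When both hold, \eqref{eq:inflate} and Lemma~\ref{lem:approx} give
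\[
\|w''y-f\|^2-\kappa\,b(f)\le W+3\gamma W+\frac{2x}{\gamma}+4\sqrt{Wx}+2x\le W+9\sqrt{Wx}+4x+9 .
\]
Intersecting with the event of the aggregation bound proves \eqref{eq:adaptP}. \qed

\subsection{Proof of Corollary~\ref{cor:trace}}

If $\lambda_i<\theta_1$, then $R_\beta(\lambda_i)\ge1-\Lambda_1\lambda_i$. If $\lambda_i\ge\theta_1$, then $\Lambda_1\lambda_i\ge1$. Hence $k_\beta\le T$, and the choice $S=R_\beta$ gives $V_1(R_\beta)\le T$. Apply the last statement of Theorem~\ref{th:adapt}. The bounds on $T$ follow from $\min(1,x)^2\le\min(x,x^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:price}}

Let $f$ have exactly $K$ non-zero coordinates, all among the first $k$. Then $\dim\cG_K=K$, $B_K(\beta)=0$ and $k_\beta\le k$, and the roots of $R_\beta$ are the corresponding eigenvalues.

We bound $V_1(R_\beta)$ by taking $S=R_\beta$. The roots contribute $K$. Let $\lambda_i>\theta_1$ be an eigenvalue that is not a root. The factors of $R_\beta(\lambda_i)$ with $\theta_j>\lambda_i$ have product at least $1-\sum_{t\ge1}4^{-t}=2/3$. There is at least one other factor, and each of these has modulus at least $3$. Thus $|R_\beta(\lambda_i)|\ge2$, and $\lambda_i$ contributes nothing. If $\lambda_i=4^{-t}\theta_1$ with $t\ge1$, then $0\le1-R_\beta(\lambda_i)\le\frac43\,4^{-t}$. These eigenvalues contribute less than $1$ in total. Hence $V_1(R_\beta)\le K+1$.

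The rest is the standard lower bound for sparse means. Take $K$ disjoint blocks of size $m=\lfloor k/K\rfloor\ge16$ in $\{1,\dots,k\}$. In each block, independently, give the value $\mu=\sqrt{(\ln m)/2}$ to one uniformly chosen coordinate. The mutual information between this coordinate and the data is at most $\mu^2/2$. By Fano's inequality, any rule misidentifies it with probability at least $1-(\mu^2/2+\ln2)/\ln m\ge1/2$. Apply this to the rule that selects the candidate signal nearest to $\hat f$ on the block. When it errs, the squared error on the block is at least $\mu^2/2$. The Bayes risk is therefore at least $K\mu^2/4=(K/8)\ln m$. \qed

\end{document}
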